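# Induced smoothing in quantile regression for longitudinal data: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Keywords:** Estimating functions; Induced smoothing method; Monotonicity; Working correlation model

## Abstract

This paper gives a short proof of the theorem of Fu and Wang (2012) that the induced smoothing estimator in longitudinal quantile regression is consistent and asymptotically normal. Their regularity conditions are used: bounded covariates and cluster sizes, bounded error densities with bounded derivatives, a positive definite limiting slope, a nonrandom smoothing matrix of order $1/N$ for $N$ subjects, and a smoothed slope matrix that is positive definite on the parameter region. The proof consists of one variance bound and one monotonicity inequality, applied at finitely many points. It needs no uniform law of large numbers, no convergence of derivatives and no preliminary proof of consistency. An example shows that positive definiteness of the smoothed slope at the true parameter alone does not exclude inconsistent roots. A separate argument shows that, without the condition on the smoothed slope, every consistent root still has the same limit, even for a random smoothing matrix of order $1/N$.

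## 1. Introduction

Repeated measurements on a subject are usually correlated, and a quantile regression analysis can gain efficiency by allowing for this. Jung (1996) weighted the signs of the residuals by the inverse of their covariance matrix. The resulting estimating functions are discontinuous. Fu and Wang (2012) adopted an exchangeable working model and removed the discontinuities by the induced smoothing method of Brown and Wang (2005). Their main result, Theorem 2, states that the smoothed estimator is consistent and has the same normal limit as the unsmoothed one. Related results were given by Leng and Zhang (2014) for combined estimating equations, by Lu and Fan (2015) for stationary working correlations, and by Li et al. (2026) for subsampled data.

The proof of Fu and Wang (2012) has four parts. The smoothed and unsmoothed functions are compared through integrals of normal tail probabilities. Consistency is derived from a uniform strong law of Pollard (1990). The derivative of the smoothed function is shown to converge at the true parameter. Finally, a Taylor expansion is taken, which needs that derivative at a random intermediate point.

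Shorter arguments are known for estimators that minimize a convex function (Pollard, 1991; Hjort and Pollard, 1993), and Johnson and Strawderman (2009) used convexity for induced smoothing in the accelerated failure time model. With a working correlation, however, the Jacobian is generally not symmetric, so the estimating function is not a gradient. The substitute for convexity is monotonicity. Brown (1985) and Ritov (1987) showed that pointwise linearization of a monotone random field extends to uniform linearization; Cui (2026, Section 13.3.1) gives a recent account of the resulting theory of Z-estimators.

In this paper, we observe that condition A5 of Fu and Wang (2012), positive definiteness of the smoothed slope matrix, already makes their estimating function monotone. The use of monotonicity is due to the authors just cited, but their theorems are not needed, and neither is uniform linearization. An inequality of the kind used by Minty (1962), evaluated at one well-chosen point of a finite set, locates the root directly. The pointwise expansion that it requires follows by averaging a variance bound for the unsmoothed function, so no normal integral is evaluated.

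Section 2 sets out the model and the estimating functions. Section 3 states the asymptotic results. Section 4 contains an example on condition A5, and Section 5 a brief discussion. The conditions and proofs are in the Appendix.

## 2. Quantile regression models

For subject $i=1,\dots,N$ and occasion $k=1,\dots,n_i$, let
$$y_{ik}=x_{ik}^{\mathrm T}\beta_0+\epsilon_{ik},\qquad P(\epsilon_{ik}\le 0)=\tau\in(0,1),$$
where $x_{ik}\in\mathbb R^p$ is nonrandom and $\epsilon_{ik}$ has distribution function $F_{ik}$ and density $f_{ik}$. Subjects are independent, and the dependence within a subject is arbitrary.

### 2.1. Weighted estimating functions

Write $X_i=(x_{i1},\dots,x_{in_i})^{\mathrm T}$, and let $S_i(\beta)$ have components $S_{ik}(\beta)=\tau-I(y_{ik}\le x_{ik}^{\mathrm T}\beta)$. The working covariance matrix is
$$V_i=\tau(1-\tau)\{(1-\gamma)I_{n_i}+\gamma J_{n_i}\},$$
where $J_{n_i}$ is the matrix of ones and $\gamma$ is a fixed number for which every $V_i$ is positive definite. With $h_{ik}$ the $k$th column of $X_i^{\mathrm T}V_i^{-1}$, define
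$$U_\tau(\beta)=\sum_{i=1}^N X_i^{\mathrm T}V_i^{-1}S_i(\beta)=\sum_{i,k}h_{ik}S_{ik}(\beta),$$
$$D_\tau(\beta)=-\frac{\partial\, EU_\tau(\beta)}{\partial\beta}=\sum_{i,k}f_{ik}\{x_{ik}^{\mathrm T}(\beta-\beta_0)\}\,h_{ik}x_{ik}^{\mathrm T}.$$

### 2.2. Smoothed estimating functions

Let $\Gamma$ be a symmetric positive definite matrix and let $Z\sim N(0,I_p)$ be independent of the data. Set
$$\tilde U_\tau(\beta)=E_Z\,U_\tau(\beta+\Gamma^{1/2}Z),\qquad \tilde D_\tau(\beta)=-\frac{\partial\tilde U_\tau(\beta)}{\partial\beta}.$$
The function $\tilde U_\tau$ is smooth, being the convolution of a bounded function with a normal density. Fu and Wang (2012) define $\tilde D_\tau$ without the minus sign, but use it as an approximation to $D_\tau$. Our sign agrees with that use; with the other sign, their condition A5 could never hold when $\gamma=0$.

## 3. Parameter estimation and asymptotic properties

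The smoothed estimator $\tilde\beta_v$ solves $\tilde U_\tau(\beta)=0$ in the parameter region $\mathbf B$. Let
$$D=\lim_{N\to\infty}N^{-1}D_\tau(\beta_0),\qquad V=\lim_{N\to\infty}N^{-1}\operatorname{cov}\{U_\tau(\beta_0)\},\qquad V_v=D^{-1}V(D^{-1})^{\mathrm T}.$$
The first two theorems contain Theorems 1 and 2 of Fu and Wang (2012). Conditions A1–A5 are given in the Appendix.

**Theorem 1.** *Under A1, A3(b) and A4, $N^{-1/2}\{\tilde U_\tau(\beta)-U_\tau(\beta)\}=O_p(N^{-1/4})$ for every fixed $\beta$.*

**Theorem 2.** *Under A1–A5, with probability tending to one $\tilde U_\tau$ has exactly one root $\tilde\beta_v$ in $\mathbf B$, and*
$$\sqrt N(\tilde\beta_v-\beta_0)=D^{-1}N^{-1/2}U_\tau(\beta_0)+o_p(1).\tag{1}$$
*Hence $\tilde\beta_v\to\beta_0$ in probability, and $\sqrt N(\tilde\beta_v-\beta_0)\to N(0,V_v)$ in distribution.*

No lower bound on $N\Gamma$ is imposed, and $D$ need not be symmetric. Existence of the root, which the original statement takes for granted, is part of the conclusion.

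The next result is a complement, and is not used in proving Theorems 1 and 2. It gives the uniformity in $\beta$ that Fu and Wang (2012) mention after their Theorem 1, allows $\Gamma$ to be estimated, and shows what remains true without A5.

**Theorem 3.** *Assume A1–A3. Let $\Gamma$ be positive definite, possibly dependent on the data, with $\Gamma=O_p(1/N)$.*

(a) *$\sup_{\beta\in\mathbf B}N^{-1/2}\|\tilde U_\tau(\beta)-U_\tau(\beta)\|=O_p(N^{-1/4}\log N)$.*

(b) *With probability tending to one, $\tilde U_\tau$ has a root within $N^{-1/4}$ of $\beta_0$. Every consistent sequence of roots satisfies (1).*

(c) *Every sequence of roots in $\mathbf B$ is consistent if, for each $r>0$,*
$$\liminf_{N\to\infty}\ \inf_{\beta\in\mathbf B,\ \|\beta-\beta_0\|\ge r}N^{-1}\|EU_\tau(\beta)\|>0.$$

## 4. An example with several roots

Condition A5 is stated by Fu and Wang (2012) for an unspecified $\beta$, and we take it to hold on $\mathbf B$. The following example shows that imposing it only at $\beta_0$ would not make every root consistent.

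Take $p=1$, $\tau=1/2$, $\beta_0=0$, $\mathbf B=[-2,2]$, $\Gamma=1/N$, $X_i=(1,2)^{\mathrm T}$ and $\gamma=0.8$. Then $X_i^{\mathrm T}V_i^{-1}=(20/3)(-1,2)$. Let the error pairs be identically distributed, with marginal distributions
$$F_1(u)=\Phi(u),\qquad F_2(u)=0.1\,\Phi(9u)+0.9\,\Phi(u/9),$$
where $\Phi$ and $\phi$ are the standard normal distribution function and density. Both error densities equal $\phi(0)$ at zero, and A1–A4 hold with $D=20\phi(0)$. Moreover, $N^{-1}\tilde D_\tau(0)$ is a linear combination of two kernel density estimates, with mean tending to $D$ and variance $O(N^{-1/2})$. It is therefore positive with probability tending to one.

Now
$$\bar u(\beta)=N^{-1}EU_\tau(\beta)=\tfrac{20}{3}\left[\{F_1(\beta)-\tfrac12\}-2\{F_2(2\beta)-\tfrac12\}\right].$$
Since $\bar u(0)=0$ and $\bar u'(0)=-D$, we have $\bar u(a)<0$ for some $a\in(0,1)$. On the other hand, $F_1(1)-1/2>0.34$ and $F_2(2)-1/2\le0.05+0.2\phi(0)<0.13$, so $\bar u(1)>0$. By Theorem 1 and the law of large numbers, $\tilde U_\tau$ has a root in $(a,1)$ with probability tending to one.

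Thus the quantile restriction does not by itself make $\beta_0$ the only root of $EU_\tau$. Some global condition is needed, such as A5 on $\mathbf B$ or the one in Theorem 3(c).

## 5. Discussion

The proof of Theorem 2 uses the working model only through the boundedness of the weights $h_{ik}$. It therefore applies to any bounded nonrandom weights for which A1–A5 hold.

Theorem 2 also remains true when $\gamma$ is replaced by an estimate $\hat\gamma\to\gamma$ in probability, provided A5 holds for the function actually solved. Indeed, $V_i^{-1}$ is a combination of $I_{n_i}$ and $J_{n_i}$ with coefficients continuous in $\gamma$, and $n_i$ takes finitely many values. The change in $\tilde U_\tau$ is thus a finite linear combination, with $o_p(1)$ coefficients, of functions of the same form with bounded nonrandom weights. By (5) below, each of these is $O_p(N^{1/2})$ at $\beta_0+N^{-1/2}t$, so (6) is unaffected.

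The results concern roots of $\tilde U_\tau$. They do not address convergence of the iteration used to compute a root, or the combined between- and within-subject estimator, for which Fu and Wang (2012) state no formal theorem.

## Appendix

A matrix $A$, symmetric or not, is called positive definite if $u^{\mathrm T}Au>0$ for all $u\ne0$. The conditions are as follows.

- **A1.** The densities $f_{ik}$ are differentiable, and $f_{ik}$ and $f'_{ik}$ are uniformly bounded.
- **A2.** $\mathbf B$ is bounded and convex, and $\beta_0$ is an interior point.
- **A3.** (a) The limits $D$ and $V$ exist, and $D$ is positive definite. (b) $\sup_i n_i<\infty$ and $\sup_i\|X_i\|<\infty$.
- **A4.** $\Gamma$ is nonrandom and positive definite, and $\Gamma=O(1/N)$.
- **A5.** With probability tending to one, $\tilde D_\tau(\beta)$ is positive definite for all $\beta\in\mathbf B$.

These are the conditions of Fu and Wang (2012), with their A3(a) needed only for the weight matrices $V_i^{-1}$. Existence of $V$ is part of their definition of the limit law.

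By A3(b), there are finitely many distinct $V_i$, so the $h_{ik}$ are bounded. Throughout, $C$ denotes a constant, varying between occurrences, that does not depend on $N$, $\beta$ or $b$. Put $\xi=N^{-1/2}U_\tau(\beta_0)$.

### Proof of Theorem 1 and Theorem 2

**Proof of Theorem 1.** For $\beta,b\in\mathbb R^p$, let
$$R(\beta,b)=U_\tau(\beta+b)-U_\tau(\beta)+D_\tau(\beta)b.$$
The difference $U_\tau(\beta+b)-U_\tau(\beta)$ is a sum of $N$ independent bounded vectors. The $i$th vanishes unless some $y_{ik}$ lies between $x_{ik}^{\mathrm T}\beta$ and $x_{ik}^{\mathrm T}(\beta+b)$, which has probability at most $C\|b\|$. This gives the first bound below, and Taylor's formula for $F_{ik}$ gives the second:
$$E\|R(\beta,b)-ER(\beta,b)\|^2\le CN\|b\|,\qquad \|ER(\beta,b)\|\le CN\|b\|^2.\tag{2}$$
Hence
$$E\|R(\beta,b)\|\le C\{(N\|b\|)^{1/2}+N\|b\|^2\}.\tag{3}$$
Because $Z$ has mean zero,
$$\tilde U_\tau(\beta+b)-U_\tau(\beta)+D_\tau(\beta)b=E_Z\,R(\beta,b+\Gamma^{1/2}Z).\tag{4}$$
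Take $b=N^{-1/2}t$ with $t$ fixed. By A4, $\|b+\Gamma^{1/2}Z\|\le N^{-1/2}(\|t\|+C\|Z\|)$. By (3) and Fubini's theorem, the right side of (4) then has expected norm $O(N^{1/4})$. Therefore
$$N^{-1/2}\tilde U_\tau(\beta+N^{-1/2}t)=N^{-1/2}U_\tau(\beta)-N^{-1}D_\tau(\beta)t+O_p(N^{-1/4}).\tag{5}$$
Theorem 1 is the case $t=0$. □

**Proof of Theorem 2.** The vector $\xi$ is a normalized sum of independent, centered, uniformly bounded vectors. Thus $E\|\xi\|^2\le C$, and $\xi\to N(0,V)$ in distribution by Lindeberg's theorem. For $s\in\mathbb R^p$, put $\beta_s=\beta_0+N^{-1/2}D^{-1}s$ and $g(s)=-N^{-1/2}\tilde U_\tau(\beta_s)$. By (5) and A3(a),
$$g(s)=s-\xi+o_p(1)\quad\text{for each fixed }s.\tag{6}$$
On the event in A5, integration along a segment gives
$$(\beta'-\beta)^{\mathrm T}\{\tilde U_\tau(\beta)-\tilde U_\tau(\beta')\}>0\quad\text{for distinct }\beta,\beta'\in\mathbf B.\tag{7}$$
So there is at most one root in $\mathbf B$.

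*Location of the root.* Fix $K,\eta>0$. Choose a finite set $\mathcal T$ such that every point of norm at most $K+3\eta$ is within $\eta$ of $\mathcal T$. For large $N$, all $\beta_s$ with $s\in\mathcal T$ lie in $\mathbf B$. Let $\Omega$ be the event that (7) holds, $\|\xi\|\le K$, and $\|g(s)-s+\xi\|\le\eta$ for all $s\in\mathcal T$. By (6) and Chebyshev's inequality, $\limsup_N P(\Omega^c)\le C/K^2$.

On $\Omega$, a root $\tilde\beta\in\mathbf B$ satisfies, by (7),
$$(\tilde\beta-\beta_s)^{\mathrm T}g(s)\le0\quad\text{for all }s\in\mathcal T.\tag{8}$$
Let $w=\sqrt N(\tilde\beta-\beta_0)-D^{-1}\xi$, and write $w=\|w\|e$ with $\|e\|=1$. Pick $s\in\mathcal T$ within $\eta$ of $\xi+3\eta e$. Then $\|s-\xi\|\le4\eta$ and $\|g(s)-3\eta e\|\le2\eta$, so that $e^{\mathrm T}g(s)\ge\eta$ and $\|g(s)\|\le5\eta$. Since $\sqrt N(\tilde\beta-\beta_s)=w-D^{-1}(s-\xi)$, inequality (8) yields
$$\eta\|w\|\le w^{\mathrm T}g(s)\le\{D^{-1}(s-\xi)\}^{\mathrm T}g(s)\le20\|D^{-1}\|\eta^2.\tag{9}$$
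Thus $\|w\|\le20\|D^{-1}\|\eta$ on $\Omega$. As $K$ and $\eta$ are arbitrary, $w=o_p(1)$. This is (1), and consistency and asymptotic normality follow.

*Existence of the root.* We use the argument of Hartman and Stampacchia (1966). Let $\Pi$ be the projection onto a fixed closed ball $\mathbf B_0\subset\mathbf B$ centered at $\beta_0$. By Brouwer's theorem, the continuous map $\beta\mapsto\Pi\{\beta+\tilde U_\tau(\beta)\}$ of $\mathbf B_0$ into itself has a fixed point $\tilde\beta$. The projection inequality gives $(\tilde\beta-\beta)^{\mathrm T}\tilde U_\tau(\tilde\beta)\ge0$ for $\beta\in\mathbf B_0$. Together with (7), this implies (8) on $\Omega$ for large $N$. Hence (9) applies, and $\|\tilde\beta-\beta_0\|\le N^{-1/2}\|D^{-1}\|(K+20\eta)$. For large $N$ the fixed point is therefore interior to $\mathbf B_0$, which forces $\tilde U_\tau(\tilde\beta)=0$. Since $K$ is arbitrary, a root exists with probability tending to one. □

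### Proof of Theorem 3

We replace (3) by a bound valid for all $\beta\in\mathbf B$ and all $b$ simultaneously, using the grid argument of Bahadur (1966). Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) implies that, for independent centered variables with $|Y_i|\le c$ and total variance at most $v$,
$$P\Big(\Big|\sum_i Y_i\Big|>\sqrt{2vu}+cu\Big)\le2e^{-u},\qquad u>0.$$

Let $M=U_\tau-EU_\tau$, let $\mathbf B_1$ be the set of points within distance 1 of $\mathbf B$, and let $\mathcal G$ be an $N^{-1}$-net of $\mathbf B_1$ with $O(N^p)$ points. For $s\in\mathcal G$, let $L_s$ count the subjects having some $|y_{ik}-x_{ik}^{\mathrm T}s|\le\|x_{ik}\|/N$. Then $\operatorname{var}(L_s)\le EL_s\le C$, and
$$\|M(\beta)-M(s)\|\le C(L_s+1)\quad\text{whenever }\|\beta-s\|\le1/N.$$
Apply Bernstein's inequality with $u=(2p+1)\log N$ to each $L_s-EL_s$, and to each coordinate of $M(s')-M(s)$ for $s,s'\in\mathcal G$. The latter variances are at most $CN\|s'-s\|$ by (2). A union bound shows that, with probability $1-O(1/N)$,
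$$\|M(\beta')-M(\beta)\|\le C\{1+(N\|\beta'-\beta\|)^{1/2}\}\log N\quad\text{for all }\beta,\beta'\in\mathbf B_1.\tag{10}$$
On this event, for all $\beta\in\mathbf B$ and $b\in\mathbb R^p$,
$$\|R(\beta,b)\|\le C\{1+(N\|b\|)^{1/2}\}\log N+CN\|b\|^2.$$
For $\|b\|\le1$ this follows from (10) and (2). For $\|b\|>1$ it follows from the trivial bound $\|R(\beta,b)\|\le CN(1+\|b\|)$.

Insert this bound in (4), and put $q^2=N(\|b\|^2+\operatorname{tr}\Gamma)$. Jensen's inequality gives, on the same event and for every $\beta\in\mathbf B$, $b$ and $\Gamma$,
$$N^{-1/2}\|\tilde U_\tau(\beta+b)-U_\tau(\beta)+D_\tau(\beta)b\|\le C\{(1+q)N^{-1/4}\log N+N^{-1/2}q^2\}.\tag{11}$$

(a) Take $b=0$ in (11), so that $q=O_p(1)$.

(b) By (11) and A3(a), $\tilde U_\tau(\beta_0+b)+NDb=o_p(N^{3/4})$ uniformly on the ball $\|b\|\le N^{-1/4}$. With probability tending to one, $b\mapsto b+(ND)^{-1}\tilde U_\tau(\beta_0+b)$ therefore maps this ball into itself, and Brouwer's theorem gives a root.

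For any consistent root $\tilde\beta$, take $\beta=\beta_0$ and $b=\tilde\beta-\beta_0$ in (11), and put $t=\sqrt N\,b$. Then $q\le\|t\|+O_p(1)$ and $N^{-1/2}q=o_p(1)$, so
$$\|Dt-\xi\|\le o_p(1)(1+\|t\|).$$
Since $D$ is invertible and $\xi=O_p(1)$, this gives first $t=O_p(1)$ and then (1).

(c) By (10) and $M(\beta_0)=\sqrt N\,\xi$, we have $\sup_{\mathbf B}\|M\|=o_p(N)$. With (a), this gives $\sup_{\mathbf B}\|\tilde U_\tau-EU_\tau\|=o_p(N)$. The function $N^{-1}EU_\tau$ is thus $o_p(1)$ at any root in $\mathbf B$, and the stated condition implies consistency. □
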